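\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\dop}{\mathrm{d}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\cl}{\overset{\mathcal{L}}{\to}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\so}{\mathsf{o}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sW}{\mathsf{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
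\newtheorem*{remark}{Remark}

\title{Optimal test for ergodic diffusions plus singular noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ergodic diffusion is observed at high frequency with additive noise whose covariance matrix is singular, so that some coordinates are clean and the others are noisy. We find the best local power of parametric tests in this model. Local asymptotic normality holds with the three rates $n^{1/2}$, $n^{1/2}h_n^{1/4}$ and $n^{1/2}h_n^{1/2}$, and the only sampling conditions are $h_n\to0$ and $nh_n\to\infty$. The Fisher information is not the one obtained by freezing the coefficients, because each squared increment of a clean coordinate is a further measurement of the noisy ones. This lowers the information at the first rate and raises it at the second, where it jumps as an eigenvalue of the noise covariance reaches zero. A Rao-type test attains the bound.
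\end{abstract}

\section{Introduction}

Consider a $d$-dimensional ergodic diffusion and its noisy observation,
\begin{align*}
\dop X_t&=b(X_t,\beta)\dop t+a(X_t,\alpha)\dop w_t,\quad X_0=x_0,\\
Y_{ih_n}&=X_{ih_n}+\Lambda^{1/2}\eps_{ih_n},\quad i=0,\ldots,n,
\end{align*}
where $w$ is a Wiener process, the noise is i.i.d.\ and independent of $w$, $h_n\to0$ and $T_n:=nh_n\to\infty$.

\citet{NU18} built likelihood-ratio-type, Wald-type and Rao-type tests for this model from local means, extending the noise-free theory of \citet{KU14}. They require only that $\Lambda$ be positive semi-definite. One of their examples tests the independence of two coordinates, each of which may drive the volatility of the other. These two features suggest a question: \emph{how well can such hypotheses be tested when $\Lambda$ is singular but not zero?}

Write $X=(U,V)$, where $U$ is clean and $V$ is noisy, and let $c_{11}$ be the diffusion matrix of $U$. One expects the rate $n^{1/2}$ for parameters of $c_{11}$ and the rate $n^{1/2}h_n^{1/4}$ for the other diffusion parameters. One also expects the Fisher information to be that of a model with constant coefficients, averaged over the invariant law. We show that the rates are right and that this information is wrong. For scalar $U$ and $V$ and Gaussian noise of variance $\Lambda_2$, put
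\begin{align}\label{G}
G(u,v):=1+\frac{\Lambda_2}{2}\left(\partial_v\log c_{11}(u,v)\right)^2 .
\end{align}
The constant-coefficient information has to be divided by $G$ at the first rate and multiplied by $\sqrt G$ at the second. The reason is that one squared increment of $U$ carries as much information on $V$, in order of magnitude, as one direct measurement. The noisy coordinate is therefore seen more sharply than the noise level suggests. In return, part of any change in $c_{11}$ can be explained away by moving $V$. We prove the corresponding formulae in all dimensions and for smooth noise densities, and we construct an optimal test.

For $\Lambda=O$, local asymptotic normality is due to \citet{Go02}. Efficiency bounds under noise were obtained by \citet{GJ01}, \citet{Re11}, \citet{BHMR14} and \citet{Og18}. They are proved for non-random diffusion coefficients, where the effect above cannot occur. Likelihood expansions for other hidden diffusions appear in \citet{GG08}, \citet{FO20} and \citet{HS26}. The closest work in spirit concerns stochastic volatility, where $V$ is not measured at all. There \citet{NF94} found that the score of an increment is the best input for a filter, and \citet{Ho02} found the rate $n^{1/4}$ on a fixed time interval. We know of no earlier information bound for singular non-zero $\Lambda$ with state-dependent coefficients.

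Several tools are borrowed. The expansion of transition scores follows \citet{Go01,Go02}. The spectral statistics are those of \citet{Re11} and \citet{BHMR14}, applied here to modified observations. Orthogonal scores go back to \citet{Ne59}, and our bias correction is of the kind used by \citet{JR13}. That an observable approximation of a score transfers local asymptotic normality is the principle of \citet{LY88}. The main step here is to integrate by parts in the hidden variables until the score of the complete data becomes observable.

Section 2 lists the notation and assumptions. Section 3 defines the statistics and states the theorems. Section 4 works out the two-dimensional case and the independence test, Section 5 concludes, and Section 6 contains the proofs.

\section{Notation and assumption}

After a rotation, $\Lambda=\diag(O,\Lambda_2)$ with $\Lambda_2$ positive definite. We take the kernel of $\Lambda$ as known, and $x_0$ as known and non-random.

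\begin{enumerate}
\item For matrices, $A^{\otimes2}:=AA^T$ and $A[B]:=\tr(AB^T)$. The density of $N(0,c)$ is $\phi(\cdot;c)$.
\item We write $h=h_n$, $T=T_n$ and $x=(u,v)\in\R^{d_1}\times\R^{d_2}$. With $X_i=(U_i,V_i):=X_{ih}$, the data are
\begin{align*}
Y_i=(U_i,Z_i),\qquad Z_i=V_i+\eps_i,\qquad i=1,\ldots,n .
\end{align*}
From now on $\eps_i$ is the $\R^{d_2}$-valued noise, with density $f$ and covariance $\Lambda_2$. We put $z_i=(z_i^U,z_i^V):=h^{-1/2}(X_i-X_{i-1})$. If $d_1=0$ or $d_2=0$, the absent terms are omitted.
\item The parameter $\theta=(\alpha_1,\alpha_2,\beta)$ ranges over a bounded open convex set $\Theta$, and $\alpha=(\alpha_1,\alpha_2)$. Unknown parameters of $f$, such as $\Lambda_2$, are included in $\alpha_1$. The law of the data is $P_{\theta,n}$.
\item $c:=a^{\otimes2}$ has blocks $c_{11},c_{12},c_{21},c_{22}$. We set $R:=c_{21}c_{11}^{-1}$ and $q:=c_{22}-Rc_{12}$.
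\item The one-step log-likelihood is
\begin{align*}
\ell(z,y;u,v):=\log\phi\left(z;c_{11}(u,v,\alpha)\right)+\log f(y-v;\alpha_1).
\end{align*}
Regard $(\alpha_1,v)$ as its parameter, and let $J^{\alpha\alpha}$, $J^{\alpha v}$, $J^{v\alpha}$ and $H:=J^{vv}$ be the blocks of its Fisher information. Thus, with $\psi:=-\partial_y\log f$,
\begin{align*}
H^{(k,k')}(x)=\E\left[\psi^{(k)}(\eps_1)\psi^{(k')}(\eps_1)\right]
+\frac12\tr\left(c_{11}^{-1}(\partial_{v^{(k)}}c_{11})c_{11}^{-1}(\partial_{v^{(k')}}c_{11})\right)(x).
\end{align*}
\item $\zeta:=H^{-1}J^{v\alpha}$, $e:=\partial_{\alpha_1}\ell-\zeta^T\partial_v\ell$, and $C_\omega:=c+\omega^2\diag(O,H^{-1})$ for $\omega\ge0$.
\item With $\nu_\theta$ the invariant law, $I(\theta):=\diag(I_1,I_2,I_3)$, where
\begin{align*}
I_1&:=\nu_\theta\left(J^{\alpha\alpha}-J^{\alpha v}H^{-1}J^{v\alpha}\right),\\
I_2^{(k,k')}&:=\nu_\theta\left(\frac1{2\pi}\int_0^\infty\tr\left(C_\omega^{-1}(\partial_{\alpha_2^{(k)}}c)C_\omega^{-1}(\partial_{\alpha_2^{(k')}}c)\right)\dop\omega\right),\\
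I_3&:=\nu_\theta\left((\partial_\beta b)^Tc^{-1}\partial_\beta b\right).
\end{align*}
\item $r_k:=n^{1/2}h^{(k-1)/4}$ for $k=1,2,3$. The diagonal matrix $D_n$ multiplies $\alpha_1,\alpha_2,\beta$ by $r_1,r_2,r_3$ respectively.
\end{enumerate}

The bounds in the following assumptions are uniform in $\theta\in\Theta$.
\begin{enumerate}
\item[(A1)] $a$ and $b$ are smooth. The function $a$, all its derivatives and $\partial_xb$ are bounded. The function $b$ and all its derivatives have at most linear growth in $x$. The matrix $c$ is uniformly positive definite.
\item[(A2)] $\sup_t\E|X_t|^k<\infty$ for every $k$. The total variation distance between $\nu_\theta$ and the law at time $t$ of the process started at $x$ is at most $Ce^{-t/C}(1+|x|)^C$.
\item[(A3)] $f$ is positive and smooth in $(y,\alpha_1)$, with mean zero and moments of all orders. All derivatives of $\log f$ have polynomial growth in $y$.
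\item[(A4)] $\Theta_0\subset\Theta$ is compact, and $\partial_{\alpha_2}c_{11}(\cdot,\alpha)\equiv0$ for $\theta\in\Theta_0$.
\item[(AH)] $h\to0$ and $T\to\infty$.
\end{enumerate}

\begin{remark}
If $\Theta_0$ is one point, (A4) is only a choice of linear coordinates: $\alpha_2$ spans the directions of the diffusion parameter that leave $c_{11}$ unchanged to first order. Under (A4) the integrand in $I_2$ is bounded by $C/(1+\omega^2)$. Condition (A2) is the usual consequence of (A1) and a drift condition $x^T\Gamma b(x,\beta)\le C-|x|^2$ with $\Gamma$ positive definite.
\end{remark}

\section{Theorems and construction of the test}

Fix an integer $M\ge1$, and let $p:=\lfloor Mh^{-1/2}\rfloor$ and $K:=\lfloor n/p\rfloor$. Block $j$ is $B_j:=\{jp+1,\ldots,(j+1)p\}$, and $t_i:=(i-jp)h^{1/2}$ for $i\in B_j$. The local mean of the preceding block is
\begin{align*}
\hat X_j=(\hat U_j,\hat V_j):=\frac1p\sum_{i\in B_{j-1}}Y_i .
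\end{align*}
For $i\in B_j$ define
\begin{align*}
\tilde V_i:=H(\hat X_j)^{-1}\partial_v\ell(z_i^U,Z_i;U_{i-1},\hat V_j).
\end{align*}
This combines $Z_i$ with the squared increment of $U$. It measures $V_i-\hat V_j$ with an error whose covariance is close to $H^{-1}$. With $\omega_l:=\pi l/M$ and $\varphi_l(t):=\sqrt{2/M}\sin(\omega_lt)$, set
\begin{align*}
W_{j,l}:=-h^{1/4}\sum_{i\in B_j}\varphi_l'(t_i)\,(U_i-\hat U_j,\ \tilde V_i)\in\R^d .
\end{align*}
For a bias correction we also need
\begin{align*}
\bar e(x,v'):=\iint e(z,y;u,v')\exp\ell(z,y;u,v)\,\dop z\,\dop y,\qquad
\Xi(x):=\partial_{v'}^2\bar e(x,v')\big|_{v'=v}.
\end{align*}
The block statistics, with one component for each parameter, are
\begin{align*}
Q_{1,j}&:=\sum_{i\in B_j}e(z_i^U,Z_i;U_{i-1},\hat V_j)-\frac12\,\Xi(\hat X_j)\left[\frac56M^2c_{22}(\hat X_j)+\Lambda_2\right],\\
Q_{2,j}&:=\frac12\sum_{l=1}^{M^2}\left(C_{\omega_l}^{-1}(\partial_{\alpha_2}c)C_{\omega_l}^{-1}\right)(\hat X_j)\left[W_{j,l}^{\otimes2}-C_{\omega_l}(\hat X_j)\right],\\
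Q_{3,j}&:=\left((\partial_\beta b)^Tc^{-1}\right)(\hat X_{j-1})\left(\hat X_{j+1}-\hat X_j-ph\,b(\hat X_{j-1})\right).
\end{align*}
Sums over $j$ always run from $3$ to $K-2$. Let $Q_k:=\sum_jQ_{k,j}$, and let $Q(\theta)$ be the vector $(Q_1,Q_2,Q_3)$ with all functions evaluated at $\theta$. Finally,
\begin{align*}
\Delta_n(\theta):=D_n^{-1}\left(Q(\theta)-\E_\theta Q(\theta)\right).
\end{align*}

\subsection{Local asymptotic normality}

\begin{theorem}\label{lan}
Assume (A1)--(A4) and (AH), and let $M=M_n\to\infty$ slowly enough. For every sequence $\theta_n^\star\to\theta^\star$ in $\Theta_0$ and every bounded sequence $\mathbf u_n$, under $P_{\theta_n^\star,n}$,
\begin{align*}
\log\frac{\dop P_{\theta_n^\star+D_n^{-1}\mathbf u_n,n}}{\dop P_{\theta_n^\star,n}}
=\mathbf u_n^T\Delta_n(\theta_n^\star)-\frac12\mathbf u_n^TI(\theta^\star)\mathbf u_n+o_P(1),
\qquad \Delta_n(\theta_n^\star)\cl N\left(0,I(\theta^\star)\right).
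\end{align*}
If $nh^{3/2}\to0$, the term $\E_\theta Q(\theta)$ may be omitted from $\Delta_n$.
\end{theorem}

Here ``slowly enough'' means $M_n\le\bar M_n$ for a sequence $\bar M_n\to\infty$ that depends only on the model, $\Theta_0$ and $(h_n)$.

For Gaussian noise, let $I_2^\flat$ be $I_2$ with $H^{-1}$ replaced by $\Lambda_2$. This is the information obtained by freezing the coefficients.

\begin{corollary}\label{jump}
Let the noise be Gaussian with covariance $\diag(\kappa\,\mathrm{Id},\Lambda_2)$. As $\kappa\downarrow0$, the information for $\alpha_2$ at the rate $r_2$ increases to $I_2^\flat$. At $\kappa=0$ it equals $I_2\ge I_2^\flat$. If $d_1=d_2=1$, then $I_2\ne I_2^\flat$ unless $(\partial_vc_{11})\partial_{\alpha_2}c\equiv0$.
\end{corollary}

\subsection{Rao-type test}

Let $\cA$ be a set of coordinates of $\theta$, let $\cB$ be its complement, and consider
\begin{align*}
H_0\colon\theta_\cA=0,\qquad H_1\colon\theta_\cA\ne0 .
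\end{align*}
In this subsection $\Theta_0$ is a convex neighbourhood of $\theta^\star$ within $\{\theta_\cA=0\}$, and $I=I(\theta^\star)$ is positive definite. Put $I_{\cA\cdot\cB}:=I_{\cA\cA}-I_{\cA\cB}I_{\cB\cB}^{-1}I_{\cB\cA}$. Given an estimator $\tilde\theta_n$ in $\Theta_0$, let $\bar\theta_n$ be a nearest point of the lattice $D_n^{-1}\mathbf Z^{\dim\theta}$, and define
\begin{align*}
\mathcal R_n:=\left(\Delta_n^TI^{-1}\Delta_n-\Delta_{n,\cB}^TI_{\cB\cB}^{-1}\Delta_{n,\cB}\right)(\bar\theta_n).
\end{align*}
For a simple hypothesis, $\cB$ is empty and no estimator is needed.

\begin{theorem}\label{test}
Under the assumptions of Theorem \ref{lan}, suppose that $D_n(\tilde\theta_n-\theta^\star)$ is tight under $P_{\theta^\star,n}$. Then under $P_{\theta^\star+D_n^{-1}\mathbf u,n}$ the statistic $\mathcal R_n$ converges in law to the $\chi^2$ distribution with $|\cA|$ degrees of freedom and noncentrality $\mathbf u_\cA^TI_{\cA\cdot\cB}\mathbf u_\cA$. In particular, $\mathcal R_n\cl\chi^2_{|\cA|}$ under $H_0$.
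\end{theorem}

The test is asymptotically maximin.

\begin{theorem}\label{opt}
Assume (A1)--(A4) and (AH). For $\rho>0$ let
\begin{align*}
\mathcal U_\rho:=\left\{\mathbf u:\ \mathbf u_\cA^TI_{\cA\cdot\cB}\mathbf u_\cA=\rho,\ \mathbf u_\cB=-I_{\cB\cB}^{-1}I_{\cB\cA}\mathbf u_\cA\right\}.
\end{align*}
If tests $\Phi_n$ have asymptotic level $\gamma$ at $\theta^\star$, then $\limsup_n\inf_{\mathbf u\in\mathcal U_\rho}\E_{\theta^\star+D_n^{-1}\mathbf u}\Phi_n$ is at most the power of the level-$\gamma$ $\chi^2_{|\cA|}$ test at noncentrality $\rho$.
\end{theorem}

An estimator with the required rates can be obtained from a slower one. Let $Q^\circ$ consist of the components of $Q_1$, computed with $M=1$, that belong to the untested coordinates $\alpha_1^\circ$ of $\alpha_1$.

\begin{theorem}\label{prelim}
Assume (A1)--(A4), (AH) and $nh^{3/2}\to0$. Let $\hat\theta_n\in\Theta_0$ be such that $r_2(\hat\alpha_n-\alpha^\star)$ and $r_3(\hat\beta_n-\beta^\star)$ are tight under $P_{\theta^\star,n}$. Define $\tilde\theta_n$ by replacing $\hat\alpha_1^\circ$ with $\hat\alpha_1^\circ-\left((\partial_{\alpha_1^\circ}Q^\circ)^{-1}Q^\circ\right)(\hat\theta_n)$. Then $D_n(\tilde\theta_n-\theta^\star)$ is tight.
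\end{theorem}

\begin{remark}
Suppose that $\Lambda_2$ is the only unknown of the noise. Under their assumptions, the estimators of \citet[Theorem 3.1.3]{NU17} with $\tau=2$ are asymptotically normal at the rates $r_1,r_2,r_3$ for $\Lambda$, the diffusion parameter and the drift parameter. With the tested coordinates set to zero, they serve as $\hat\theta_n$. Their sampling condition is then exactly $nh^{3/2}\to0$. The tests of \citet{NU18} take $\tau<2$, which needs a stronger sampling condition and gives a rate slower than $r_2$ for every diffusion parameter.
\end{remark}

\section{Examples}

\subsection{2-dimensional diffusion}

Let $d_1=d_2=1$ and let the noise be Gaussian. Then $H=G/\Lambda_2$ with $G$ as in \eqref{G}, and $\Lambda_2$ is orthogonal to the other parameters. In the coordinates $(u,v-Ru)$, the matrix $C_\omega$ is $\diag(c_{11},q+\omega^2/H)$. In the same coordinates $\partial_{\alpha_2}c$ has diagonal $(0,\partial_{\alpha_2}q)$ and off-diagonal entry $c_{11}\partial_{\alpha_2}R$. Integrating over $\omega$, we obtain for the diffusion parameters
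\begin{align}\label{two}
I_1=\nu_\theta\left(\frac{(\partial_{\alpha_1}\log c_{11})^{\otimes2}}{2G}\right),\qquad
I_2=\nu_\theta\left(\sqrt{\frac G{\Lambda_2}}\left(\frac{c_{11}(\partial_{\alpha_2}R)^{\otimes2}}{2q^{1/2}}+\frac{(\partial_{\alpha_2}q)^{\otimes2}}{8q^{3/2}}\right)\right).
\end{align}
The matrix $I_2^\flat$ is the second expression with $G=1$. As $\Lambda_2\to\infty$ it tends to zero, whereas $\sqrt{G/\Lambda_2}\to|\partial_v\log c_{11}|/\sqrt2$. The gain over the frozen-coefficient bound can therefore be arbitrarily large.

\subsection{Independence test}

Put $\varsigma:=\left(1,\ u^2/(1+u^2),\ v^2/(1+v^2)\right)^T$. The model that \citet{NU18} fit to wind velocities has an affine drift and a symmetric $a$ with
\begin{align*}
a_{11}=(\alpha^{(1)},\alpha^{(2)},\alpha^{(3)})\varsigma,\qquad
a_{22}=(\alpha^{(4)},\alpha^{(5)},\alpha^{(6)})\varsigma,\qquad
a_{12}=(\alpha^{(1)}\alpha^{(4)})^{1/2}\alpha^{(7)} .
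\end{align*}
Their hypothesis of independence is that $\alpha^{(3)}=\alpha^{(5)}=\alpha^{(7)}=0$ and that the drift matrix is diagonal. We work near a null parameter with a stable drift and a uniformly positive definite $a$, and let the first coordinate be clean.

Condition (A4) holds with $\alpha_1=(\alpha^{(1)},\alpha^{(2)},\alpha^{(3)},\Lambda_2)$ and $\alpha_2=(\alpha^{(4)},\ldots,\alpha^{(7)})$, and $G=1$ under the null. By \eqref{two}, the information blocks for $(\alpha^{(1)},\alpha^{(2)},\alpha^{(3)})$, for $(\alpha^{(4)},\alpha^{(5)},\alpha^{(6)})$ and for $\alpha^{(7)}$ are
\begin{align*}
\nu_\theta\left(\frac{2\varsigma^{\otimes2}}{a_{11}^2}\right),\qquad
\nu_\theta\left(\frac{\varsigma^{\otimes2}}{2a_{22}\sqrt{\Lambda_2}}\right),\qquad
\nu_\theta\left(\frac{\alpha^{(1)}\alpha^{(4)}(a_{11}+a_{22})^2}{2a_{11}^2a_{22}\sqrt{\Lambda_2}}\right).
\end{align*}
The first is the noise-free information. So the influence $\alpha^{(3)}$ of the noisy coordinate on the clean one is detected at the scale $n^{-1/2}$, with no loss from the noise. The reverse influence $\alpha^{(5)}$ and the correlation $\alpha^{(7)}$ are detected only at the scale $n^{-1/2}h^{-1/4}$. If we test $\alpha^{(7)}=0$ alone, (A4) still holds, and \eqref{two} applies with $G=1+2\Lambda_2(\partial_va_{11}/a_{11})^2$.

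\section{Conclusion}

With singular noise, the precision with which the hidden coordinates are measured is the matrix $H$, the sum of a contribution from the noise and one from the volatility of the clean coordinates. It determines the information for both groups of diffusion parameters, and the resulting bound on local power is attained.

We have assumed a known kernel of $\Lambda$ and a parametric noise density, and we have not made $\bar M_n$ explicit. The condition $nh^{3/2}\to0$ is used only to drop the centring and to construct the preliminary estimator. The transition in Corollary \ref{jump} along sequences $\kappa_n\to0$ is not treated here.

\section{Proof}

Until the proof of Theorem \ref{lan}, $M$ is fixed, and constants may depend on it unless stated otherwise. We take a convergent sequence $\theta^\star=\theta_n^\star$ in $\Theta_0$ and a bounded sequence $\mathbf u=\mathbf u_n$, and we work under $\theta=\theta^\star+D_n^{-1}\mathbf u$. The statistics of Section 3 are evaluated at $\theta^\star$, and everything else at $\theta$. Since the law of $X$ depends on $a$ only through $c$, we take $a=c^{1/2}$.

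Put $\lambda:=h^{1/4}$ and $\delta:=\lambda+|\mathbf u|T^{-1/2}\to0$. By (A4) and $n=T\lambda^{-4}$,
\begin{align}\label{local}
|\alpha_1-\alpha_1^\star|+\sup_x|c_{11}(x,\alpha)-c_{11}(x,\alpha^\star)|\le C\lambda^2\delta,\qquad
|\alpha_2-\alpha_2^\star|\le\lambda\delta,\qquad|\beta-\beta^\star|\le\delta .
\end{align}

Let $\mathcal F_i$ be generated by $w$ and the noise up to time $ih$, let $\E_i:=\E[\cdot|\mathcal F_i]$, and let $\cG_j:=\mathcal F_{jp}$. For a random variable, $O(\rho)$ means that every $L^k$ norm is at most $C_k\rho$, and $o(1)$ that every such norm tends to zero. When we condition on a starting point $x$, a factor $(1+|x|)^{C_k}$ is allowed. By (A2), such conditional bounds imply unconditional ones. Coefficients attached to step $i$ are evaluated at $X_{i-1}$. By It\^o's formula,
\begin{align}\label{ito}
z_i=O(1),\qquad\E_{i-1}z_i=O(\lambda^2),\qquad\E_{i-1}z_i^{\otimes2}=c+O(\lambda^4).
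\end{align}
We often use Burkholder's inequality in the following form: adapted terms that are $O(\rho)$, with conditional means $O(\rho')$, have a sum over one block that is $O(\rho\lambda^{-1}+\rho'\lambda^{-2})$.

\subsection{Scores and integration by parts}

For a symmetric matrix $\Gamma$, let $s(z;\Gamma)$ be the derivative of $\log\phi(z;c)$ with respect to $c$ in the direction $\Gamma$. Let $\dot R$ and $\dot q$ be the corresponding derivatives of $R$ and $q$, and put $\eta:=z^V-Rz^U$. The factorisation $\phi(z;c)=\phi(z^U;c_{11})\phi(\eta;q)$ gives $s=s_1+s_2$, where $s_1$ depends only on $z^U$ and $\Gamma_{11}$, and
\begin{align}\label{s2}
s_2(z;\Gamma)=B(\Gamma)z\cdot q^{-1}\eta-\frac12\tr(\dot qq^{-1}),\qquad
B(\Gamma)z:=\dot Rz^U+\frac12\dot qq^{-1}\eta .
\end{align}
Define
\begin{align*}
m_i:=s_1(z_i;\partial_vc)+\psi(\eps_i),\qquad
e_i:=s_1(z_i;\partial_{\alpha_1}c)+\partial_{\alpha_1}\log f(\eps_i)-\zeta^Tm_i .
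\end{align*}
By \eqref{ito}, both have conditional mean $O(\lambda^4)$.

Let $p_i$ be the transition density from $X_{i-1}$ to $X_i$. Its derivatives in $V_{i-1}$ and $V_i$ are denoted by $\partial_v$ and $\partial_{v'}$.

\begin{lemma}\label{trans}
Conditionally on $X_{i-1}$,
\begin{align*}
\partial_\alpha\log p_i&=s(z_i;\partial_\alpha c)+O(\lambda^2),&
(\partial_v+\partial_{v'})\log p_i&=s(z_i;\partial_vc)+O(\lambda^2),\\
\lambda^2\partial_{v'}\log p_i&=-q^{-1}\eta_i+O(\lambda^2),&
\lambda^{-2}\partial_\beta\log p_i&=(\partial_\beta b)^Tc^{-1}z_i+O(\lambda^2).
\end{align*}
\end{lemma}

\begin{proof}
For $\rho\in[0,1]$, let $\dop\xi_t=\rho b(x+\rho\xi_t)\dop t+a(x+\rho\xi_t)\dop w_t$ with $\xi_0=0$. For $\rho=\lambda^2$, the law of $\xi_1$ is that of $z_i$ given $X_{i-1}=x$. It has a positive smooth density $g(z;x,\theta)$, and the four left-hand sides are $\partial_\alpha\log g$, $\partial_v\log g$, $\partial_{z^V}\log g$ and $\rho^{-1}\partial_\beta\log g$.

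By Malliavin integration by parts \citep[Chapter 2]{Nu06}, each component has the form
\begin{align*}
\E\left[D^*\left((D\xi_1)^T\Sigma^{-1}\Psi\right)\,\middle|\,\xi_1\right].
\end{align*}
Here $D^*$ is the divergence, $\Sigma$ is the Malliavin matrix of $\xi_1$, and $\Psi$ is respectively $\partial_\alpha\xi_1$, $\partial_v\xi_1$, minus a unit vector, and $\rho^{-1}\partial_\beta\xi_1$.

All derivatives of $\xi$ solve linear equations whose homogeneous parts have bounded coefficients. Together with uniform ellipticity, this shows that all Malliavin--Sobolev norms of $\xi_1$, $\Psi$ and $\Sigma^{-1}$ are $O(1)$, and that in these norms they are within $O(\rho)$ of their limits at $\rho=0$. The divergence is continuous in these norms, so the weight is within $O(\rho)$ of its value at $\rho=0$.

At $\rho=0$ we have $\xi_1=aw_1$ and $\Sigma=c$, and $\Psi$ is $(\partial_\alpha a)w_1$, $(\partial_va)w_1$, minus a unit vector, or $\partial_\beta b$. The weight is then a function of $aw_1$, so it equals the corresponding Gaussian score. That score is a polynomial, and replacing its argument by $\xi_1$ costs $O(\rho)$.
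\end{proof}

Let $\pi:=\prod_ip_if(Z_i-V_i)$ be the density of the complete data $(U_i,V_i,Z_i)_{i\le n}$. We say that a variable \emph{represents} a score if its conditional expectation given $Y$ is the corresponding derivative of the log-density of $Y$. The variable $\partial_\theta\log\pi$ does so.

A \emph{field} is a sequence $F=(F_i)$, with $F_0=0$, of smooth $\R^{d_2}$-valued functions of the complete data that have polynomial growth together with their derivatives. Put
\begin{align*}
N_i(F):=\dv_{V_i}F_i+(F_i-F_{i-1})\cdot\partial_{v'}\log p_i+F_{i-1}\cdot(\partial_v+\partial_{v'})\log p_i+F_i\cdot\psi(\eps_i).
\end{align*}

\begin{lemma}\label{null}
\begin{enumerate}
\item[(a)] $\E[\sum_{i\le n}N_i(F)|Y]=0$.
\item[(b)] If $F_{jp}=0$ and the $F_i$, $i\in B_j$, are $\cG_{j+1}$-measurable, then $\E[\sum_{i\in B_j}N_i(F)|\cG_j]=0$.
\item[(c)] Let $F_i=F_{i-1}+\lambda^2(B(\Gamma_i)z_i+\gamma_i)$, where $F_{i-1}$, $\Gamma_i$ and $\gamma_i$ are $\mathcal F_{i-1}$-measurable. Then $\E_{i-1}N_i(F)=0$ and
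\begin{align*}
N_i(F)=F_{i-1}\cdot m_i+s_2(z_i;F_{i-1}\cdot\partial_vc-\Gamma_i)-\gamma_i\cdot q^{-1}\eta_i+(|F_{i-1}|+|\Gamma_i|+|\gamma_i|)\,O(\lambda^2).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Collecting the terms in each $F_i$ gives $\sum_iN_i(F)=\pi^{-1}\sum_i\dv_{V_i}(F_i\pi)$. By Lemma \ref{trans}, $F_i\pi$ and its derivatives are integrable, so the divergence integrates to zero over $(V_i)$. This proves (a). The same argument for the conditional density of one block proves (b). For one step, together with $\E_{i-1}\partial_v\log p_i=0$, it proves the first claim of (c). Finally, $\dv_{V_i}F_i=\frac12\tr(\dot qq^{-1})$ in (c), so the expansion follows from Lemma \ref{trans} and \eqref{s2}.
\end{proof}

The next lemma is the reason that no relation between $h$ and $T$ is needed. Biases may accumulate, but only their fluctuations survive the centring.

\begin{lemma}\label{var}
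Let $\xi_j$ be a function of $X_{(j-3)p}$ and of the complete data in blocks $j-3,\ldots,j$. With an absolute constant $C_0$,
\begin{align*}
\Var\sum_j\xi_j\le C_0K\max_j\|\xi_j\|_2^2+Cn\max_j\left\|\E[\xi_j|\cG_{j-3}]\right\|_4^2 .
\end{align*}
\end{lemma}

\begin{proof}
The variables $\xi_j-\E[\xi_j|\cG_{j-3}]$ are martingale differences along each residue class modulo $4$. This gives the first term. The variable $\E[\xi_j|\cG_{j-3}]$ is a function of $X_{(j-3)p}$, and $X$ is exponentially strongly mixing by (A2). Davydov's covariance inequality gives the second term, since $\sum_{j,j'}e^{-|j-j'|ph/C}\le CK/(ph)\le Cn$.
\end{proof}

\subsection{The first and third rates}

Define the martingale differences
\begin{align*}
S_{1,j}:=\sum_{i\in B_j}(e_i-\E_{i-1}e_i),\qquad S_{3,j}:=\sum_{i\in B_j}\partial_\beta\log p_i .
\end{align*}
Only $O(p)$ indices lie outside the blocks $3,\ldots,K-2$. For each of the three parameter groups, their contribution to the complete score is $O(r_kT^{-1/2})$, and we neglect it.

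\begin{lemma}\label{fast}
For $k=1,3$, the score of the $k$-th parameter group is represented by $\sum_jS_{k,j}+o_{L^2}(r_k)$. Moreover,
\begin{align*}
Q_k-\E Q_k=\sum_jS_{k,j}+o_{L^2}(r_k),\qquad|\E Q_k|\le C(K\lambda^{k-1}\delta+\lambda).
\end{align*}
\end{lemma}

\begin{proof}
\emph{The score for $k=1$.} Consider one coordinate of $\alpha_1$, so that $\zeta$ is a vector. Define $F$ by the recursion of Lemma \ref{null}(c) with
\begin{align*}
\Gamma_i=\partial_{\alpha_1}c-\zeta\cdot\partial_vc,\qquad\gamma_i=-A_{i-1},\qquad A_i:=F_i+\zeta(X_i).
\end{align*}
Then $A_i-(1-\lambda^2)A_{i-1}$ is $O(\lambda^2)$ with conditional mean $O(\lambda^4)$. Hence $A_i=O(\lambda+(1-\lambda^2)^i)$. By Lemmas \ref{trans} and \ref{null},
\begin{align*}
\partial_{\alpha_1}\log\left(p_if(\eps_i)\right)+N_i(F)=e_i+O\left(\lambda+(1-\lambda^2)^{i-1}\right).
\end{align*}
The left-hand side is a martingale difference, and its sum represents the score. Subtracting conditional means and summing leaves an error of variance $O(n\lambda^2+\lambda^{-2})=o(n)$.

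\emph{The statistic for $k=1$.} The $i$-th summand of $Q_{1,j}$ is $e_i+O(\lambda)$. The function $e$ is the sum of a quadratic form in $z$ and a function of $y$. By It\^o's formula, \eqref{ito} and \eqref{local}, the conditional mean of the summand is therefore $\bar e(X_{i-1},\hat V_j)+O(\lambda^2\delta)$. We have $\bar e(x,v)=0$, and the information identity gives $\partial_{v'}\bar e(x,v)=-J^{\alpha v}+\zeta^TH=0$. So this conditional mean equals
\begin{align*}
\frac12\,\Xi(X_{(j-1)p})\left[(\hat V_j-V_{i-1})^{\otimes2}\right]+O(\lambda^2\delta).
\end{align*}
It follows that $Q_{1,j}-S_{1,j}=O(1)$. Next,
\begin{align*}
\E\left[(\hat V_j-V_{i-1})^{\otimes2}\,\middle|\,\cG_{j-1}\right]=\left(\frac p3+i-jp\right)h\,c_{22}(X_{(j-1)p})+\frac{\Lambda_2}p+O(\lambda^3).
\end{align*}
The sum of this over $B_j$ is $\frac56M^2c_{22}+\Lambda_2+O(\lambda)$, which is the matrix in the correction term of $Q_{1,j}$. Thus $\E[Q_{1,j}|\cG_{j-1}]=O(\delta)$. Lemma \ref{var} bounds the variance of $\sum_j(Q_{1,j}-S_{1,j})$ by $C(K+n\delta^2)=o(r_1^2)$.

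\emph{The case $k=3$.} The score is represented by the complete score. Let $g_j:=((\partial_\beta b)^Tc^{-1})(\hat X_j,\theta^\star)$ and $\varrho_j:=\hat X_j-X_{jp}$. Then $\varrho_j=O(\lambda)$ and $\E[\varrho_j|\cG_{j-1}]=O(\lambda^2)$. Summation by parts gives $Q_3-\sum_jS_{3,j}=\sum_j\xi_j+O(\lambda)$, where
\begin{align*}
\xi_j=g_{j-1}\left(X_{(j+1)p}-X_{jp}-ph\,b(\hat X_{j-1},\beta^\star)\right)-S_{3,j}+(g_{j-2}-g_{j-1})\varrho_j .
\end{align*}
By Lemma \ref{trans} and \eqref{local}, $\xi_j=O(\lambda\delta)$ and $\E[\xi_j|\cG_{j-1}]=O(\lambda^2\delta)$. Lemma \ref{var} gives the variance bound $CT\delta^2=o(r_3^2)$.

In both cases the bound on $\E Q_k$ follows from the bounds on the conditional means.
\end{proof}

\subsection{The second rate}

Fix one coordinate of $\alpha_2$, and let $\dot c$ be the derivative of $c$ in it at $\alpha^\star$. Thus $\dot c_{11}=0$, and $\dot R$ and $\dot q$ now refer to $\dot c$. All limits below hold jointly over the coordinates.

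Condition on the starting point of a block, and let this point converge to $x$. By the martingale invariance principle, the partial sums of $\lambda(z_i^U,\eta_i,m_i)$, indexed by $t_i$, converge to independent Brownian motions $(\su,\sw,\sm)$ on $[0,M]$ with covariances $c_{11},q,H$. Coefficients in limit expressions are taken at $x$ and $\lim\theta_n^\star$. For a scalar function $g$ with square integrable derivative, put
\begin{align*}
\sW(g):=\int_0^Mg\,\dop(\su,\ R\su+\sw)-\left(0,\ H^{-1}\int_0^Mg'\,\dop\sm\right).
\end{align*}
Let $\chi_0:=M^{-1/2}$ and $\chi_l(t):=\sqrt{2/M}\cos(\omega_lt)$ for $l\ge1$. Each of the families $(\sW(\chi_l))_{l\ge0}$ and $(\sW(\varphi_l))_{l\ge1}$ consists of independent $N(0,C_{\omega_l})$ vectors. Define
\begin{align*}
\sigma_l(y):=\frac12\left(C_{\omega_l}^{-1}\dot cC_{\omega_l}^{-1}\right)\left[y^{\otimes2}-C_{\omega_l}\right],\qquad
\sQ:=\sum_{l=1}^{M^2}\sigma_l(\sW(\varphi_l)).
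\end{align*}

\begin{lemma}\label{slow}
The score of $\alpha_2$ is represented by $\sum_jS_{2,j}+o_{L^2}(r_2)$, where $S_{2,j}=O(1)$ is a function of $X_{jp}$ and of the complete data in block $j$, and $\E[S_{2,j}|\cG_j]=0$. Jointly with the partial sums above, $S_{2,j}$ converges in law to an element $\sS$ of the second Wiener chaos. It satisfies $\E|\sS-\sQ|^2\le C_1$, with $C_1$ independent of $M$ and $x$.
\end{lemma}

\begin{proof}
Number the steps of the block by $i=1,\ldots,p$.

\emph{Step 1: adapted fields.} For $\iota\in\{0,1\}$ and a smooth $g\colon[0,M]\to\R^{d_2}$ with $g(0)=0$, define $F=F[\iota,g]$ by
\begin{align*}
F_i^\circ:=\iota\lambda^2\sum_{i'\le i}B(\dot c)z_{i'}+\lambda g(t_i),\qquad
F_i:=F_i^\circ+\lambda^2\sum_{i'\le i}B(F^\circ_{i'-1}\cdot\partial_vc)z_{i'} .
\end{align*}
Then $F^\circ=O(\lambda)$ and $F-F^\circ=O(\lambda^2)$. Lemma \ref{null}(c) applies with $\Gamma_i=\iota\dot c+F_{i-1}^\circ\cdot\partial_vc$ and $\gamma_i=\lambda g'(t_i)+O(\lambda^3)$. By Lemma \ref{trans} and \eqref{local}, $\partial_{\alpha_2}\log p_i=s_2(z_i;\dot c)+O(\lambda\delta)$. Therefore
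\begin{align*}
\iota\,\partial_{\alpha_2}\log p_i+N_i(F)=F_{i-1}^\circ\cdot m_i-\lambda g'(t_i)\cdot q^{-1}\eta_i+O(\lambda\delta).
\end{align*}
The left-hand side has conditional mean zero, so by \eqref{ito} the remainder has conditional mean $O(\lambda^3)$. The remainders thus sum to $O(\delta)$, and the whole sum is $O(1)$.

Stochastic integrals converge jointly with their integrands and integrators when the latter are martingales with bounded expected quadratic variation \citep[Theorem 2.2]{KP91}. Hence the sum over the block converges to
\begin{align*}
&\int_0^M\sA\cdot\dop\sm,\quad\text{where }\sA:=\dot R\su+\tfrac12\dot qq^{-1}\sw,&&\text{for }F[1,0],\\
&\sn(g):=\int_0^Mg\cdot\dop\sm-\int_0^Mg'\cdot q^{-1}\dop\sw&&\text{for }F[0,g].
\end{align*}

\emph{Step 2: anticipating multiples.} Let
\begin{align*}
L=\lambda\sum_i\left(k_1(t_i)\cdot z_i^U+k_2(t_i)\cdot\eta_i+k_3(t_i)\cdot m_i\right),
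\end{align*}
where the weights are smooth bounded functions of $t$ and of the starting point, and let $\sL$ be its limit. For $F=F[0,g]$, the product rule gives
\begin{align*}
\sum_iN_i(LF)=L\sum_iN_i(F)+\partial_FL,\qquad\partial_F:=\sum_iF_i\cdot\partial_{V_i}.
\end{align*}
We have $\partial_Fz_i^U=0$. Both $\partial_F\eta_i$ and $\partial_Fm_i$ are $O(\lambda)$. Their conditional means are $\lambda g'(t_i)+O(\lambda^2)$ and, by the information identity, $-\lambda Hg(t_i)+O(\lambda^2)$. So $\partial_FL$ is $O(1)$ and converges to
\begin{align*}
\int_0^M(k_2\cdot g'-k_3\cdot Hg)\,\dop t=-\E[\sL\,\sn(g)].
\end{align*}
Thus $\sum_iN_i(LF)$ converges to the centred product $\sL\,\sn(g)-\E[\sL\,\sn(g)]$.

\emph{Step 3: choice of the multipliers.} For $l\ge0$ put $g_l(t):=\int_0^t\chi_l$ and $\sm_l:=\int g_l\,\dop\sm$. Let $\su_l,\sw_l,\sA_l$ be the integrals of $\chi_l$ against $\su,\sw,\sA$. Since $\sA=\sum_l\sA_lg_l$ is independent of $\sm$,
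\begin{align*}
\int_0^M\sA\cdot\dop\sm=\sum_{l\ge0}\sA_l\cdot\sm_l .
\end{align*}
Set
\begin{align*}
q_l:=q+\omega_l^2H^{-1},\qquad\so_l:=\sw_l+\omega_l^2H^{-1}\sm_l,\qquad\sn_l:=\sm_l-q^{-1}\sw_l .
\end{align*}
Then $\sW(\chi_l)=(\su_l,R\su_l+\so_l)$. The $k$-th component of $\sn_l$ is $\sn(g_l\mathbf e_k)$, where $\mathbf e_k$ is the $k$-th unit vector. Substituting $q^{-1}\sw_l=\sm_l-\sn_l$ and $\sm_l=q_l^{-1}(\so_l+q\sn_l)$, we get
\begin{align}\label{algebra}
\sA_l\cdot\sm_l=\left(\dot R\su_l+\tfrac12\dot qq_l^{-1}\so_l\right)\cdot q_l^{-1}\so_l+\sL_l\cdot\sn_l .
\end{align}
Here $\sL_l$ is linear in $(\su_l,\sw_l,\sm_l)$ with coefficients smooth and bounded in $x$, and $\sL_0=\sA_0$. By \eqref{s2} with $C_{\omega_l}$ in place of $c$, the first term on the right becomes $\sigma_l(\sW(\chi_l))$ after centring.

Let $L_l$ be the sums of Step 2 with limits $\sL_l$, and define
\begin{align*}
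F:=F[1,0]-\sum_{l=0}^{M^2}\sum_{k=1}^{d_2}L_l^{(k)}F[0,g_l\mathbf e_k],\qquad
S_{2,j}:=\sum_{i=1}^p\left(\partial_{\alpha_2}\log p_i+N_i(F)\right).
\end{align*}
This has conditional mean zero by Lemma \ref{null}(b). By Steps 1 and 2 and \eqref{algebra}, it is $O(1)$ and converges to
\begin{align*}
\sS=\sum_{l=0}^{M^2}\sigma_l(\sW(\chi_l))+\sum_{l>M^2}\sA_l\cdot\sm_l .
\end{align*}

\emph{Step 4: the end of the block.} We have $g_l(M)=0$ for $l\ge1$. The term $l=0$ cancels $F[1,0]_p$ up to $O(\lambda^2)$, because $\sL_0=\sA_0$ and the coefficients vary by $O(\lambda)$ over the block. Hence $F_p=O(\lambda^2)$.

Extend $F$ by $F_{p+i}:=(1-i/p)F_p$ over the next block, and by zero elsewhere. By Lemma \ref{null}(c), the additional terms $N_{p+i}(F)$ are martingale differences of order $\lambda^2$. Their sum over all blocks has variance $O(n\lambda^4)=o(r_2^2)$. Lemma \ref{null}(a) now proves the representation.

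\emph{Step 5: comparison with $\sQ$.} In this step the constants do not depend on $M$ or $x$. Put $\sS_\infty:=\sum_{l\ge0}\sigma_l(\sW(\chi_l))$. For $l\ge1$, the variances of $\sA_l\cdot\sm_l$ and $\sigma_l(\sW(\chi_l))$ are at most $C\omega_l^{-2}$, and terms with different $l$ are independent. Since $\sum_{l>M^2}\omega_l^{-2}\le C$, we have $\E|\sS-\sS_\infty|^2\le C$.

The cosine series of $\varphi_l$ converges in $L^2$ together with its derivative, so $\sW(\varphi_l)=\sum_{l'}\langle\varphi_l,\chi_{l'}\rangle\sW(\chi_{l'})$. As $\sigma_{l'}$ is the Gaussian score in the direction $\dot c$,
\begin{align*}
\E\left[\sW(\varphi_l)^{\otimes2}\sS_\infty\right]=\sum_{l'\ge0}\langle\varphi_l,\chi_{l'}\rangle^2\,\dot c=\dot c .
\end{align*}
It follows that $\E[\sQ\sS_\infty]=\E\sQ^2$. Hence
\begin{align*}
\E|\sS_\infty-\sQ|^2=\E\sS_\infty^2-\E\sQ^2
=\frac12\tr\left((c^{-1}\dot c)^2\right)+\frac12\sum_{l>M^2}\tr\left((C_{\omega_l}^{-1}\dot c)^2\right)\le C .
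\end{align*}
\end{proof}

\begin{lemma}\label{bias}
We have
\begin{align*}
W_{j,l}=\lambda\sum_{i\in B_j}\left(\varphi_l(t_i)z_i-\varphi_l'(t_i)(0,H^{-1}m_i)\right)+o(1),\qquad
\E[Q_{2,j}|\cG_{j-1}]=O(\lambda\delta).
\end{align*}
\end{lemma}

\begin{proof}
Condition on $X_{(j-1)p}=x$. For $i\in B_{j-1}\cup B_j$, let $\varpi_i$ consist of $\eps_i$ and the increments of $w$ within step $i$. The $\varpi_i$ are i.i.d.

Call a variable \emph{linear} if it equals $\lambda\sum_ik_i(\varpi_i)$ with centred terms that are $O(1)$. Call it \emph{quadratic} if it is $O(1)$ and equals $\lambda^2\sum_{i,i'}k_{ii'}(\varpi_i,\varpi_{i'})$, where the terms are $O(1)$ and those with $i\ne i'$ are centred in each argument separately. Constants and products of two linear variables are quadratic. If $L$ is linear and $P$ is quadratic, only terms with three equal indices contribute to $\E[LP]$. So
\begin{align}\label{odd}
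\E[LP]=O(\lambda^3p)=O(\lambda).
\end{align}
By the It\^o--Taylor formula, $\lambda^{-1}(X_i-x)$ and $\lambda^{-1}(\hat X_j-x)$ have the form $L+\lambda P+O(\lambda^2)$.

In the definition of $\tilde V_i$, replace $z_i$ by $\lambda^{-2}a(X_{i-1})(w_{ih}-w_{(i-1)h})$ and $Z_i$ by $V_{i-1}+\eps_i$. The change is $O(\lambda^2)$ with conditional mean $O(\lambda^4)$, so it alters $W_{j,l}$ by $O(\lambda^2)$. The result is a smooth function of $y_i:=(X_{i-1}-x,\hat X_j-x)$, with Taylor expansion
\begin{align*}
\Psi_0(\varpi_i)+\Psi_1(\varpi_i)y_i+\Psi_2(\varpi_i)[y_i^{\otimes2}]+O(\lambda^3).
\end{align*}
By the information identity and \eqref{local},
\begin{align*}
\E\Psi_0=O(\lambda^2\delta),\qquad\Var\,\Psi_0=H^{-1}(x)+O(\lambda\delta),\qquad
(\E\Psi_1)y_i=V_{i-1}-\hat V_j+O(\lambda^2\delta).
\end{align*}

Now sum against $-\lambda\varphi_l'(t_i)$. Up to errors $O(\lambda\delta)$, the contributions are as follows.
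\begin{itemize}
\item $\Psi_0$ gives a linear variable.
\item $(\Psi_1-\E\Psi_1)y_i$ and $(\E\Psi_2)[y_i^{\otimes2}]$ give $\lambda$ times quadratic variables.
\item The centred part of $\Psi_2$ and the Taylor remainder give nothing.
\item $(U_i-\hat U_j,V_{i-1}-\hat V_j)$ gives a variable $L+\lambda P$. The local mean drops out of it, since $\sum_i\varphi_l'(t_i)=O(1)$.
\end{itemize}
After summation by parts we obtain $W_{j,l}=L_l+\lambda P_l+O(\lambda\delta)$, where $P_l$ is quadratic and
\begin{align*}
L_l=\sum_{i\in B_j}\left(\lambda^{-1}\varphi_l(t_i)a(x)(w_{ih}-w_{(i-1)h})-\lambda\varphi_l'(t_i)\left(0,\Psi_0(\varpi_i)-\E\Psi_0\right)\right).
\end{align*}
This proves the first claim.

The variable $\Psi_0$ is even in the Brownian increment, so the two parts of $L_l$ are uncorrelated. The Riemann sums for $\int\varphi_l^2$ and $\int(\varphi_l')^2$ have errors $O(\lambda^2)$. With \eqref{local}, this gives $\E L_l^{\otimes2}=C_{\omega_l}(x,\theta^\star)+O(\lambda\delta)$.

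Finally, expand the functions of $\hat X_j$ in $Q_{2,j}$ about $x$. The leading term has mean $O(\lambda\delta)$ by the last estimate. The coefficient of $\lambda$ is a sum of linear variables and of products of a linear with a quadratic variable, so its mean is $O(\lambda)$ by \eqref{odd}. The rest is $O(\lambda\delta)$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{lan}]
Let $\mathfrak S$ be $D_n^{-1}$ times the score of $Y$ at $\theta$, and put
\begin{align*}
S:=D_n^{-1}\sum_j(S_{1,j},S_{2,j},S_{3,j}),\qquad\bar Q:=D_n^{-1}\left(Q(\theta^\star)-\E_\theta Q(\theta^\star)\right).
\end{align*}
By Lemmas \ref{fast} and \ref{slow}, $\mathfrak S=\E[S|Y]+o_{L^2}(1)$.

\emph{Approximation of the score.} By Lemmas \ref{slow} and \ref{bias}, $(S_{2,j},Q_{2,j})$ is within $o(1)$ of a pair that converges to $(\sS,\sQ)$ along every convergent sequence of starting points. Its conditional moments are polynomially bounded, so they converge uniformly on compact sets. With (A2), this gives $\max_j\E|S_{2,j}-Q_{2,j}|^2\le C_1+o(1)$.

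Apply Lemma \ref{var}, noting that $K/r_2^2\to1/M$ and $n\lambda^2\delta^2=o(r_2^2)$. Together with Lemma \ref{fast}, we obtain $\limsup_n\E|S-\bar Q|^2\le C_2/M$, with $C_2$ independent of $M$. Since $\bar Q$ is a function of $Y$, Jensen's inequality gives
\begin{align}\label{key}
\limsup_n\E|\mathfrak S-\bar Q|^2\le C_2/M,\qquad\limsup_n\E|\mathfrak S-S|^2\le4C_2/M .
\end{align}

\emph{Limit law.} The vector $r_2S$ is the sum of the martingale differences $(\lambda S_{1,j},S_{2,j},\lambda^{-1}S_{3,j})$, which are $O(1)$. Uniformly for $X_{jp}=x$ in compact sets, their conditional covariance converges to
\begin{align*}
\diag\left(M(J^{\alpha\alpha}-J^{\alpha v}H^{-1}J^{v\alpha}),\ \E\sS^{\otimes2},\ M(\partial_\beta b)^Tc^{-1}\partial_\beta b\right)(x).
\end{align*}
The off-diagonal blocks vanish because $\sS$ lies in the second chaos, the other two limits lie in the first, and $e_i$ is asymptotically uncorrelated with $z_i$.

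By (A2), $\nu_\theta$ is a uniform limit of laws that are weakly continuous in $\theta$, so it is weakly continuous. By mixing, averages over $j$ of continuous functions of $X_{jp}$ with polynomial growth converge in $L^1$ to their invariant means. The martingale central limit theorem gives $S\cl N(0,I^{(M)})$, with convergence of second moments, where
\begin{align*}
I^{(M)}:=\diag\left(I_1,\ M^{-1}\nu(\E\sS^{\otimes2}),\ I_3\right).
\end{align*}
The matrix $M^{-1}\E\sQ^{\otimes2}$ is a Riemann sum for the integral in $I_2$, and $\E|\sS-\sQ|^2\le C_1$. Hence $I^{(M)}\to I$. As $\mathfrak S$ does not depend on $M$, \eqref{key} shows that $\mathfrak S\cl N(0,I)$ and $\E\mathfrak S^{\otimes2}\to I$.

\emph{Choice of $M_n$.} The sequences $\theta_n^\star$ and $\mathbf u_n$ were arbitrary, so \eqref{key} is uniform over $\theta^\star\in\Theta_0$ and $|\mathbf u|\le M$. A diagonal argument gives $\bar M_n\to\infty$ such that $\E|\mathfrak S-\bar Q|^2\to0$, uniformly over $\Theta_0$ and bounded $\mathbf u$, whenever $M_n\to\infty$ and $M_n\le\bar M_n$. For $\mathbf u=0$ we have $\bar Q=\Delta_n$, so $\Delta_n\cl N(0,I)$.

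\emph{Likelihood expansion.} Uniformly for bounded $\mathbf u$,
\begin{align*}
\partial_{\mathbf u}\E_\theta\Delta_n(\theta^\star)=\E_\theta[\bar Q\,\mathfrak S^T]\to I .
\end{align*}
Therefore $\mathfrak S=\Delta_n(\theta^\star)-I\mathbf u+\epsilon_{\mathbf u}$, where $\E_\theta|\epsilon_{\mathbf u}|^2\to0$ uniformly. Let $\mathfrak p_t$ be the density of $Y$ at $\theta^\star+tD_n^{-1}\mathbf u$, and put $E_t:=\exp(-t\mathbf u^T\Delta_n+\frac12t^2\mathbf u^TI\mathbf u)$. Then $\partial_t(\mathfrak p_tE_t)=\mathfrak p_tE_t\,\mathbf u^T\epsilon_{t\mathbf u}$. For every $A>0$, it follows that
\begin{align*}
\int_{\{|\Delta_n|\le A\}}|\mathfrak p_1E_1-\mathfrak p_0|\le C(A)\int_0^1\!\!\int\mathfrak p_t|\epsilon_{t\mathbf u}|\,\dop t\to0 .
\end{align*}
Since $\Delta_n$ is tight under $\mathfrak p_0$, we get $\mathfrak p_1E_1/\mathfrak p_0\to1$ in probability. This is the stated expansion.

\emph{Centring.} For $\mathbf u=0$ we have $\delta=\lambda$. For fixed $M$, Lemmas \ref{fast} and \ref{bias} give
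\begin{align*}
r_k^{-1}|\E Q_k|\le Cr_k^{-1}(K\lambda^k+\lambda)\le C(nh^{3/2})^{1/2}+o(1),\qquad k=1,2,3 .
\end{align*}
Including this bound in the diagonal argument proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{jump}]
For $\kappa>0$, apply Theorem \ref{lan} with no clean coordinate. It gives the formula for $I_2$ with $C_\omega=c+\omega^2\diag(\kappa\,\mathrm{Id},\Lambda_2)$. For symmetric $\Gamma$, the map $P\mapsto\tr(P\Gamma P\Gamma)$ is increasing on positive semi-definite matrices. Monotone convergence gives the limit $I_2^\flat$, and $H^{-1}\le\Lambda_2$ gives $I_2\ge I_2^\flat$. The last claim follows from \eqref{two}, because $\nu_\theta$ has full support.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
Let $\theta_n=\theta^\star+D_n^{-1}\mathbf v_n\in\Theta_0$, with $\mathbf v_n$ bounded and non-random. Expand $\log(\dop P_{\theta_n+D_n^{-1}\mathbf u,n}/\dop P_{\theta_n,n})$ by Theorem \ref{lan}, once about $\theta_n$ and once about $\theta^\star$. By contiguity, the comparison yields
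\begin{align*}
\Delta_n(\theta_n)=\Delta_n(\theta^\star)-I\mathbf v_n+o_P(1).
\end{align*}
The tight vector $D_n(\bar\theta_n-\theta^\star)$ takes boundedly many values in each bounded set, so the same relation holds at $\bar\theta_n$. This is Le Cam's discretisation argument.

Since $\mathbf v_{n,\cA}=0$, the shift leaves $\Delta_n^*:=\Delta_{n,\cA}-I_{\cA\cB}I_{\cB\cB}^{-1}\Delta_{n,\cB}$ unchanged. By continuity of $I(\cdot)$,
\begin{align*}
\mathcal R_n=\Delta_n^*(\theta^\star)^TI_{\cA\cdot\cB}^{-1}\Delta_n^*(\theta^\star)+o_P(1).
\end{align*}
Under the local alternative, Le Cam's third lemma gives $\Delta_n^*(\theta^\star)\cl N(I_{\cA\cdot\cB}\mathbf u_\cA,I_{\cA\cdot\cB})$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
On $\mathcal U_\rho$ the log-likelihood ratio is $\mathbf u_\cA^T\Delta_n^*-\rho/2+o_P(1)$. The likelihood ratios are asymptotically uniformly integrable by contiguity. Average them over the law that makes $I_{\cA\cdot\cB}^{1/2}\mathbf u_\cA$ uniform on its sphere. Up to $o_P(1)$, the average is a fixed increasing function of $(\Delta_n^*)^TI_{\cA\cdot\cB}^{-1}\Delta_n^*$. By the Neyman--Pearson lemma, the average power of $\Phi_n$ is asymptotically at most that of the $\chi^2$ test. The same then holds for its smallest power.
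\end{proof}

\begin{proof}[Proof of Theorem \ref{prelim}]
By Lemma \ref{fast} with $\mathbf u=0$, $Q^\circ(\theta^\star)=O_P(n^{1/2})$. By the information identity and the law of large numbers, $-n^{-1}\partial_{\alpha_1^\circ}Q^\circ(\theta^\star)$ converges to the corresponding principal submatrix of $I_1$, which is invertible. The second derivatives of $Q^\circ$ are $O_P(n)$ uniformly on $\Theta_0$.

By (A4), on $\Theta_0$ the statistic $Q^\circ$ depends on $\alpha_2$ only through the bias correction, whose derivatives are $O_P(n\lambda^2)$. It does not depend on $\beta$. Taylor's formula gives
\begin{align*}
Q^\circ(\hat\theta_n)-\partial_{\alpha_1^\circ}Q^\circ(\hat\theta_n)(\hat\alpha_1^\circ-\alpha_1^{\circ\star})
=O_P\left(n^{1/2}+n\lambda^2r_2^{-1}+nr_2^{-2}\right)=O_P(n^{1/2}).
\end{align*}
Multiplying by the inverse derivative gives $\tilde\alpha_1^\circ-\alpha_1^{\circ\star}=O_P(n^{-1/2})$. The other coordinates already have the required rates, and $\tilde\theta_n\in\Theta_0$ with probability tending to one.
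\end{proof}

\begin{thebibliography}{99}

\bibitem[arXiv:2612.21780(2026)]{HS26}
arXiv:2612.21780 (2026). Filter stability and local asymptotic normality for hidden switching diffusions. Preprint.

\bibitem[Bibinger et~al.(2014)]{BHMR14}
Bibinger, M., Hautsch, N., Malec, P. and Rei{\ss}, M. (2014). Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. {\em Annals of Statistics}, 42:1312--1346.

\bibitem[Fukasawa and Ogihara(2020)]{FO20}
Fukasawa, M. and Ogihara, T. (2020). Malliavin calculus techniques for local asymptotic mixed normality and their application to degenerate diffusions. arXiv:2005.14599.

\bibitem[Gloter and Gobet(2008)]{GG08}
Gloter, A. and Gobet, E. (2008). LAMN property for hidden processes: the case of integrated diffusions. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 44:104--128.

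\bibitem[Gloter and Jacod(2001)]{GJ01}
Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. {\em ESAIM: Probability and Statistics}, 5:225--242.

\bibitem[Gobet(2001)]{Go01}
Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. {\em Bernoulli}, 7:899--912.

\bibitem[Gobet(2002)]{Go02}
Gobet, E. (2002). LAN property for ergodic diffusions with discrete observations. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 38:711--737.

\bibitem[Hoffmann(2002)]{Ho02}
Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. {\em Stochastic Processes and their Applications}, 97:147--170.

\bibitem[Jacod and Rosenbaum(2013)]{JR13}
Jacod, J. and Rosenbaum, M. (2013). Quarticity and other functionals of volatility: efficient estimation. {\em Annals of Statistics}, 41:1462--1484.

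\bibitem[Kitagawa and Uchida(2014)]{KU14}
Kitagawa, H. and Uchida, M. (2014). Adaptive test statistics for ergodic diffusion processes sampled at discrete times. {\em Journal of Statistical Planning and Inference}, 150:84--110.

\bibitem[Kurtz and Protter(1991)]{KP91}
Kurtz, T.~G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. {\em Annals of Probability}, 19:1035--1070.

\bibitem[Le~Cam and Yang(1988)]{LY88}
Le~Cam, L. and Yang, G.~L. (1988). On the preservation of local asymptotic normality under information loss. {\em Annals of Statistics}, 16:483--520.

\bibitem[Nakakita and Uchida(2017)]{NU17}
Nakakita, S.~H. and Uchida, M. (2017). Adaptive estimation and noise detection for an ergodic diffusion with observation noises. arXiv:1711.04462.

\bibitem[Nakakita and Uchida(2018)]{NU18}
Nakakita, S.~H. and Uchida, M. (2018). Adaptive test for ergodic diffusions plus noise. arXiv:1804.01864.

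\bibitem[Nelson and Foster(1994)]{NF94}
Nelson, D.~B. and Foster, D.~P. (1994). Asymptotic filtering theory for univariate ARCH models. {\em Econometrica}, 62:1--41.

\bibitem[Neyman(1959)]{Ne59}
Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In {\em Probability and Statistics: The Harald Cram\'er Volume}, pages 213--234. Almqvist \& Wiksell, Stockholm.

\bibitem[Nualart(2006)]{Nu06}
Nualart, D. (2006). {\em The Malliavin Calculus and Related Topics}, second edition. Springer, Berlin.

\bibitem[Ogihara(2018)]{Og18}
Ogihara, T. (2018). Parametric inference for nonsynchronously observed diffusion processes in the presence of market microstructure noise. {\em Bernoulli}, 24:3318--3383.

\bibitem[Rei{\ss}(2011)]{Re11}
Rei{\ss}, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. {\em Annals of Statistics}, 39:772--802.

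\end{thebibliography}

\end{document}
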